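# Depth Five Is the Limit of One Fixed-Size Self-Attention Layer for Generating Multi-Type Dyck Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2021) showed that two self-attention layers generate $\mathsf{Dyck}_{k,D}$, the balanced strings over $k$ bracket types with nesting depth at most $D$. We determine when the second layer can be removed. We consider $k\ge2$ and soft-attention networks whose weights, but not whose size, may depend on the input length $n$. With the scalar positional encoding of Yao et al. and attention outputs accurate to $O(\log n)$ bits, one layer suffices exactly when $D\le2$. Exact arithmetic raises this threshold to 3. Adding the parity of the position raises it to 4, and the two together raise it to 5. All four constructions use $O(\log k)$ memory. No positional encoding does better. At depth five, attention width $m$ and accuracy $p$ must satisfy $m(p+\log n)=\Omega(n)$. At depth six, no fixed-size network succeeds, even over the real numbers.

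## 1 Introduction

Bracket languages are a standard test of how Transformers (Vaswani et al., 2017) represent hierarchy. To continue a partly written string, a model must know the type of the innermost bracket that is still open. Consider the prefixes

`([()[]` and `[(()[]`.

They contain the same tokens and end in the same way, yet they call for different closing brackets.

Yao et al. (2021) solve this problem with two layers. The first computes the depth of every token, and the second retrieves the last opening bracket at the current depth. The steps look inherently sequential, since the second uses keys computed by the first. Moreover, a single layer needs nearly linear size to *recognize* even $\mathsf{Dyck}_{2,2}$ at logarithmic precision (Bhattamishra et al., 2024).

Is the second layer also needed for *generation*? A generator may assume that the prefix it has read is well formed, and this promise turns out to be worth up to five levels of nesting. For $k\ge2$ and networks of fixed size, we prove matching upper and lower bounds for every entry of Table 1.

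| Positional encoding | Accuracy $O(\log n)$ bits | Exact arithmetic |
|---|:-:|:-:|
| Scalar, $j/n$ | **2** | **3** |
| Arbitrary ($j/n$ and $(-1)^j$ suffice) | **4** | **5** |

*Table 1: The largest $D$ for which fixed-size one-layer networks generate $\mathsf{Dyck}_{k,D}$, for any $k\ge2$.*

The upper left entry corresponds to the resources used by Yao et al., so in that setting a second layer is needed from depth three on. The other entries show that this conclusion depends on the positional encoding and on the arithmetic. The depths involved are linguistically relevant, as center-embedding beyond depth three is hardly attested (Karlsson, 2007).

Our constructions view the prefix as a polynomial and use attention to evaluate it at $\pm1$ and $\pm2$. Evaluation at $\pm1$ cancels all matched pairs, which solves the problem at the two lowest depths. Evaluation at $\pm2$ cancels adjacent matched pairs, which together with the current token solves it at the three highest. Each lower bound exhibits a family of well-formed prefixes, one level deeper, on which every network of the given kind fails.

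## 2 Related work

Hewitt et al. (2020) introduced the generation problem for $\mathsf{Dyck}_{k,D}$ and determined its memory cost for recurrent networks. After the construction of Yao et al. (2021), Wen et al. (2023) described a large set of two-layer solutions, and Hayakawa and Sato (2024) gave multi-layer solutions without positional encodings. Counting brackets by uniform attention goes back to Bhattamishra et al. (2020). It handles $k=1$ in one layer at every depth, so we assume $k\ge2$.

The closest lower bound is that of Bhattamishra et al. (2024), which concerns recognition of $\mathsf{Dyck}_{2,2}$ at finite precision. Our constructions show that it does not extend to generation. Our hard instances must instead stay well formed until their last few tokens.

Two of our proofs use established methods for one-layer networks. The first is one-way communication (Sanford et al., 2023; Peng et al., 2024), which we combine with the augmented indexing problem (Miltersen et al., 1998). The second is the VC dimension of a split input (Kozachinskiy, 2024; Kozachinskiy et al., 2025). In these proofs our contribution is the embedding of the hard problems at the least possible depths. The bounds for the scalar encoding need other arguments, because they become false once a parity bit is added. They use o-minimality, applied to neural networks by Macintyre and Sontag (1993), and the equal power sums of Prouhet (1851). For recent one-layer bounds on parity, see Kozachinskiy et al. (2026) and Hsu (2026).

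## 3 Preliminaries

### 3.1 Dyck Languages

Strings have the form $\gamma w_1w_2\cdots\omega$, where the start token $\gamma$ is at position 0 and $\omega$ is the end token. The *depth* $d_i$ is the number of opening brackets minus the number of closing brackets in $w_1\cdots w_i$. The language $\mathsf{Dyck}_{k,D}$ consists of the correctly matched strings with all $d_i\le D$. A *valid prefix* is a proper prefix of a member, and its *stack* lists its unmatched opening brackets from bottom to top.

After a valid prefix, the legal tokens are every opening bracket if $d_i<D$, the closing bracket matching the top of the stack if $d_i>0$, and $\omega$ if $d_i=0$.

The *level* of a bracket at position $j$ is $d_j$ if it opens and $d_{j-1}$ if it closes. Matched brackets have equal levels. A *peak* is a matched pair in adjacent positions.

### 3.2 One-layer Networks

Token $j$ is embedded as $\mathbf x_j=f_e(w_j)+\mathbf p_j$. The dimension of this vector is the *memory size*. Each of the $H$ heads has matrices $Q,K,V$, and at query position $i$ it outputs

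$$
\mathbf a_i=\frac{\sum_{j\le i}e^{\langle Q\mathbf x_i,K\mathbf x_j\rangle}\,V\mathbf x_j}{\sum_{j\le i}e^{\langle Q\mathbf x_i,K\mathbf x_j\rangle}}.
$$

The *width* $m\ge H$ is the total dimension of the head outputs.

**Decoder.** A decoder maps $\mathbf x_i$ and the head outputs to a distribution over the next token. Unless we call it *arbitrary*, it is a program with real constants that uses $+,-,\times,\div,\exp,\log,\sqrt{\cdot}$ and comparisons. This covers feed-forward networks with ReLU, residual connections, layer normalization and a final softmax.

**Positional encodings.** The *scalar encoding* is $\mathbf p_j=(j/n)\mathbf e$ for a vector $\mathbf e$. The *parity encoding* has one further coordinate, $(-1)^j$.

**Size.** A *family* has one network for each length bound $n$, with no relation required between their weights. It has *fixed size* if the memory size, the width and the number of decoder operations are bounded independently of $n$.

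### 3.3 Language Generation

We use the definition of Hewitt et al. (2020) and Yao et al. (2021).

**Definition 3.1 (Generation).** Given $\epsilon>0$, a token *passes* if its probability given the preceding tokens is at least $\epsilon$. A network *generates* a language up to length $n$ if, for some $\epsilon$, a string of at most $n$ tokens is a member exactly when all its tokens after $\gamma$ pass. A family generates the language if its $n$-th network does so up to length $n$, for every $n$.

We formalize finite precision as tolerance to error.

**Definition 3.2 (Accuracy).** Generation has *accuracy* $p\in\mathbb N$ if all coordinates of all value vectors $V\mathbf x_j$ lie in $[-1,1]$, and Definition 3.1 continues to hold when arbitrary errors of magnitude at most $2^{-p}$ are added to the coordinates of the head outputs.

In *exact arithmetic*, neither condition is imposed.

## 4 Theoretical Results

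Throughout, $k\ge2$. The constructions are in Section 5 and the lower bounds in Section 6, with remaining details in Appendices A and B.

**Theorem 4.1 (One-layer generation).** In each case below, a fixed-size family of one-layer networks generates $\mathsf{Dyck}_{k,D}$ with $\epsilon=1/(2k+1)$. It has at most four heads, memory size and width $O(\log k)$, and a constant-depth ReLU decoder with $O(\log k)$ hidden units.

1. $D\le2$, with the scalar encoding and accuracy $\log_2n+O(1)$.
2. $D\le3$, with the scalar encoding and accuracy $n+O(1)$.
3. $D\le4$, with the parity encoding and accuracy $\log_2n+O(1)$.
4. $D\le5$, with the parity encoding and accuracy $n+O(1)$.

**Theorem 4.2 (Scalar encoding lower bound).** No fixed-size family of one-layer networks with the scalar encoding generates $\mathsf{Dyck}_{k,D}$

- (a) with accuracy $O(\log n)$, if $D\ge3$;
- (b) in exact arithmetic, if $D\ge4$.

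**Theorem 4.3 (Accuracy lower bound).** Let $D\ge5$. If a one-layer network with any positional encoding and an arbitrary decoder generates $\mathsf{Dyck}_{k,D}$ up to length $n$ with accuracy $p$, then $m(p+\log n)=\Omega(n)$.

**Theorem 4.4 (Exact arithmetic lower bound).** Let $D\ge6$, and allow any positional encoding.

- (a) No fixed-size family of one-layer networks generates $\mathsf{Dyck}_{k,D}$ in exact arithmetic.
- (b) Suppose the decoder makes $S$ operations, of which $q\ge1$ are exponentials and none is a root or logarithm. Then generation up to length $n$ requires $mq(mq+S)=\Omega(n)$.
- (c) Suppose each coordinate of the head outputs is computed exactly and then rounded, by a monotone map, to one of $2^p$ values. Then generation up to length $n$ requires $m(p+\log n)=\Omega(n)$, even with an arbitrary decoder.

**Required precision.** For fixed-size networks at depth five, Theorems 4.1 and 4.3 determine the necessary accuracy as $\Theta(n)$ bits. At depth four, $O(\log n)$ bits suffice, and at depth six no number of bits does. Definition 3.2 excludes networks that exploit one particular rounding rule. Theorem 4.4(c) shows that at depth six such a rule for the head outputs does not help, in either fixed or floating point.

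**Generality.** The proofs of Theorems 4.3 and 4.4 do not use dot products. They allow each score to be any function of the two tokens and their positions, and each value to be any function of its token and position. Rotary encodings and relative position biases are therefore covered.

## 5 Constructions

It suffices to compute, on every valid prefix $\gamma w_1\cdots w_i$, the depth $d=d_i$ and the type at the top of the stack.

### 5.1 The Prefix Polynomial

Give the bracket types distinct codes in $\{\pm1\}^\kappa$, where $\kappa=\lceil\log_2k\rceil$. Let $\mathbf t_j$ be the code of $w_j$. Put $(s_j,j^*)=(1,j)$ if $w_j$ opens and $(s_j,j^*)=(-1,j-1)$ if it closes. Define

$$
G(z)=\sum_{j=1}^i s_j\,z^{j^*}\,\mathbf t_j .
$$

The shift from $j$ to $j^*$ has two effects. The two brackets of a peak get the same exponent, so they cancel for every $z$. Also, since $d_j\equiv j\pmod 2$, the exponent $j^*$ has the parity of the level of $w_j$.

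**Lemma 5.1.** Let $d\ge1$ and let $\mathbf t$ be the code of the top of the stack. In each case below, every coordinate of the stated vector has magnitude at least 1 and agrees in sign with $\mathbf t$.

| Case | Vector |
|---|---|
| $d=1$ | $G(1)$ |
| $d=2$ | $G(1)+G(-1)$ |
| $d=3$ and $D=5$ | $G(2)-G(-2)$ |
| $d=D-1$ | $G(2)$ |
| $d=D$ | $\mathbf t_i$ |

*Proof.* Matched brackets have exponents of equal parity, so they cancel at $z=\pm1$. An unmatched bracket at level $\ell$ contributes its code times $(\pm1)^\ell$. This proves the first two cases. If $d=D$, the last token is the top of the stack, which proves the last case.

For the other cases, let $c$ be the position of the top of the stack. If $d=D-1$, all later tokens belong to peaks of level $D$ and cancel in $G(2)$. Position $c$ contributes $2^c\mathbf t$. The earlier positions contribute at most $\sum_{j=1}^{c-1}2^j=2^c-2$ in absolute value to each coordinate.

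Finally let $d=3$ and $D=5$. The vector $(G(2)-G(-2))/2$ retains exactly the terms of $G(2)$ that have odd level. These include position $c$. The later ones have level 5, so they belong to peaks and cancel. The earlier ones are bounded as before. ∎

### 5.2 One-layer Soft-Attention Networks

**Representation.** Let $\mathbf t_j^+$ equal $\mathbf t_j$ on opening brackets and $\mathbf0$ elsewhere, and define $\mathbf t_j^-$ likewise for closing brackets. Set $s_0=0$. Every head uses the value vector

$$
\mathbf v_j=\big[\mathbf t_j^+,\ \mathbf t_j^-,\ s_j,\ \mathbb 1[w_j=\gamma]\big].
$$

The embedding consists of $\mathbf v_j$, the constant 1 and the positional coordinates. Writing $G^\pm(z)=\sum_jz^j\mathbf t_j^\pm$, we have $G(z)=G^+(z)-G^-(z)/z$.

**Attention.** Every query is the constant 1, so we can specify a head by its unnormalized weights.

| Head | Weight of $j\ge1$ | Weight of $\gamma$ | Total weight |
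|:-:|---|:-:|---|
| 1 | $1$ | $1$ | $i+1$ |
| 2 | $1+\frac12(-1)^j$ | $1$ | $i+1$ for even $i$ |
| 3 | $2^j$ | $2$ | $2^{i+1}$ |
| 4 | $2^j\big(1+\frac12(-1)^j\big)$ | $7/3$ | $\frac56\,2^{i+1}$ for odd $i$ |

The logarithm of each weight is a linear combination of $1$, $j/n$, $(-1)^j$ and $\mathbb 1[w_j=\gamma]$, so it is a valid key. Heads 1 and 3 need only the scalar encoding.

Head 1 outputs $G^\pm(1)$, $d$ and $1$, each divided by $i+1$. For even $i$, head 2 outputs $\big(G^\pm(1)+\frac12G^\pm(-1)\big)/(i+1)$. Head 3 outputs $G^\pm(2)/2^{i+1}$. For odd $i$, head 4 outputs $\frac65\big(G^\pm(2)+\frac12G^\pm(-2)\big)/2^{i+1}$.

Recall that $i\equiv d\pmod2$. Hence each of the first four vectors in Lemma 5.1, divided by $i+1$ or $2^{i+1}$, is a fixed linear function of the head outputs in the case where it is needed. The signs of $(d-\ell+\frac12)/(i+1)$ for $1\le\ell\le D$ determine $d$.

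**Avoiding small margins at depth four.** If $D=4$ and $d=3$, the top of the stack is the last opening bracket in an odd position $c$, because all later opening brackets have level 4. Let head 5 give position $j$ the weight

$$
4^{\,j+n\mathbb 1[w_j\text{ opens}]+n\mathbb 1[j\text{ odd}]}.
$$

Relative to position $c$, the earlier opening brackets in odd positions have total weight below $1/15$. All remaining positions have total relative weight below $1/12$. So the $\mathbf t^+$ part of the output has the signs of $\mathbf t_c$, with magnitude above $1/2$.

**Proof of Theorem 4.1.** The four cases use the following heads.

| Case | Heads | Margin $g$ |
|---|---|---|
| 1 | 1 | $1/(2n)$ |
| 2 | 1, 3 | $2^{-n}$ |
| 3 | 1, 2, 5 | $1/(2n)$ |
| 4 | 1, 2, 3, 4 | $2^{-n}$ |

Together with the current token, they cover every $d\le D$. Thus the depth and the top of the stack are determined by the signs of $O(\log k)$ linear forms. Each form has $O(1)$ bounded coefficients, and has magnitude at least $g$ whenever it is needed. Accuracy $\log_2(1/g)+O(1)$ keeps its error below $g/2$. Appendix A gives the decoder that turns these signs into probabilities. ∎

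## 6 Lower Bounds

### 6.1 Tests

We use only round and square brackets. A *test* is a string $\gamma uy\omega$ in which $\gamma u$ is a valid prefix of depth $|y|$ and $y$ consists of closing brackets. Its *final queries* are the last position of $u$ and the positions of $y$.

The prefix $\gamma u$ extends to a member of the same length, so all tokens of $u$ pass. Therefore **a test is a member if and only if the predictions at its final queries all pass.** With accuracy $p$, this holds under every permitted error.

In each proof below, all tests have the same final query positions and the same tokens there. For a set $J$ of positions, its *sums* are the vectors

$$
\sum_{j\in J,\ j\le i}e^{\langle Q\mathbf x_i,K\mathbf x_j\rangle}\,(1,V\mathbf x_j),
$$

one for each head and each final query $i$. Sums add over disjoint sets, and the sums of all positions give the head outputs by division.

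We use two consequences of the o-minimality of $(\mathbb R,+,\cdot,<,\exp)$, which is due to Wilkie (1996). See van den Dries (1998) for the first and Laskowski (1992) for the second.

**Fact 6.1.** For each first-order formula $\varphi(\mathbf y;\mathbf b)$ over this structure there is a constant $B$ with the following properties.

- (i) If $\mathbf y$ is a single variable, then for every $\mathbf b$ the set $\{\mathbf y:\varphi(\mathbf y;\mathbf b)\}$ has at most $B$ connected components.
- (ii) If the formulas $\varphi(\mathbf y;\mathbf b_1),\dots,\varphi(\mathbf y;\mathbf b_N)$ take all $2^N$ truth patterns as $\mathbf y$ varies, then $N\le B$.

The statement that all final predictions pass is such a formula in the head outputs. Its parameters are the query embeddings, the decoder's constants and $\epsilon$. A fixed-size family gives rise to only finitely many formulas, so a single $B$ serves for all $n$.

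### 6.2 Depth Four with the Scalar Encoding

*Proof of Theorem 4.2(b).* Start from $N$ copies of `()(())`. The peaks begin at positions $c=1,4,7,\dots,6N-2$, and their levels alternate between 1 and 2. Let $u_c$ be obtained by replacing the peak at $c$ with `[(`.

If the peak had level 1, the stack is now `[(`. If it had level 2, the stack is `([` after one more token. In both cases the rest of $u_c$ is balanced and has depth at most 2. So $\gamma u_c$ is a valid prefix whose depth never exceeds 4. Complete it to a test with $y=$ `)]`. The test has $6N+4$ tokens, and it is a member exactly when $c\equiv1\pmod 6$.

Fix a head and a final query. Under the scalar encoding, a token $\tau$ at position $j$ contributes

$$
e^{\beta_\tau+\alpha j}\,(1,\ \mathbf v_\tau+j\mathbf v')
$$

to the sums, for parameters $\alpha,\beta_\tau,\mathbf v_\tau,\mathbf v'$. The sums of the test equal those of the unmodified string, with two such terms removed and two added at $j=c$ and $j=c+1$. This expression makes sense for real $c$ and has boundedly many parameters.

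By Fact 6.1(i), the set of real $c$ for which all final predictions pass has at most $B$ components. But it contains $1,7,13,\dots$ and omits $4,10,16,\dots$, so it has at least $N$ components. Taking $N>B$ gives a contradiction. ∎

Depth three leaves no room for this replacement. Appendix B proves part (a) by showing that, at logarithmic accuracy, a short window in the middle of the input is seen only through finitely many moments. It then places the moments of members and non-members alternately along a line.

### 6.3 Depths Five and Six with Any Encoding

Let $N=\lfloor(n-10)/8\rfloor$ and $x\in\{0,1\}^N$. The word $u$ consists of `(((`, then $N$ slots of eight tokens, then `))`. We take $y=$ `))]`, so the test has $8N+10$ tokens and four final queries.

Slot $r$ is a *frame*, determined by $x_r$, around a four-token *middle*:

- if $x_r=1$, the slot is `))` middle `((`;
- if $x_r=0$, the slot is `)(` middle `)(`.

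There are three middles: *up* is `()()`, *down* is `)()(`, and *write* is `)[((`. Given an index $r$, define two tests.

- $T_6(x,r)$ has *write* in slot $r$ and *up* in all other slots.
- $T_5(x,r)$ is the same, except that each slot $r'>r$ with $x_{r'}=0$ has *down*.

**Lemma 6.2.** For $e\in\{5,6\}$ and $D\ge e$, the string $T_e(x,r)$ is a test, and it is a member if and only if $x_r=1$.

*Proof.* Each slot before $r$ takes the stack `(((` to itself within depth 4. Slot $r$ stays within depth 5. It leaves the stack `[((((` if $x_r=1$ and `(([((` if $x_r=0$.

Both stacks end in two round brackets. Each later slot pops at most these two and restores them. A slot with bit 1 runs *up* from depth 3, so it stays within depth 5. A slot with bit 0 runs its middle from depth 5, so it reaches depth 6 with *up* and stays within depth 5 with *down*.

The last two tokens of $u$ leave the stack `[((` or `(([`. Only the first is closed by $y$. ∎

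Let $J$ be the set of the $4N$ frame positions. The sums of $J$ depend only on $x$.

*Proof of Theorem 4.3.* Fix a head and a final query. Let $Z$ be the total weight of $J$, and let $\bar{\mathbf v}$ be the weighted mean of its values.

Each frame position holds one of two tokens, so the largest score in $J$ has at most $8N\le n$ possible values. The number $\ln Z$ exceeds that score by between $0$ and $\ln n$. Hence the possible values of $\ln Z$ can be partitioned into at most $n^22^p$ cells of diameter at most $2^{-p}$. Partition the range $[-1,1]$ of each coordinate of $\bar{\mathbf v}$ into $2^{p+1}$ such cells. The *summary* of $x$ lists its cells for all heads and final queries. Since $H\le m$, there are at most $2^{4m(2p+2\log_2n+1)}$ summaries.

Suppose that $x\ne x'$ have the same summary. Let $r$ be the last index at which they differ. Then $T_5(x,r)$ and $T_5(x',r)$ agree outside $J$, and exactly one of them is a member. If $Z_0$ and $\bar{\mathbf v}_0$ are the weight and mean outside $J$, a head outputs

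$$
\theta\bar{\mathbf v}+(1-\theta)\bar{\mathbf v}_0,\qquad\theta=\frac Z{Z+Z_0}.
$$

The derivative of $\theta$ with respect to $\ln Z$ is at most $1/4$. So the outputs on the two tests differ by at most $\frac32\cdot2^{-p}$ in each coordinate. Permitted errors can move both to their midpoint. The final predictions then coincide, which is a contradiction.

All $2^N$ summaries are therefore distinct, and $N\le4m(2p+2\log_2n+1)$. ∎

This proof chooses the middles using the later bits of $x$. A sixth level removes that dependence.

*Proof of Theorem 4.4.* Let $\mathbf y(x)\in\mathbb R^h$ list the sums of $J$, where $h=4(m+H)\le8m$. In $T_6(x,r)$, the sums outside $J$ depend only on $r$. Collect them in a vector $\mathbf b_r$, together with the query embeddings, the decoder's constants and $\epsilon$. Let $\varphi(\mathbf y;\mathbf b)$ say that, after the sums are added and divided, all four final predictions pass. By Lemma 6.2,

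$$
\varphi(\mathbf y(x);\mathbf b_r)\iff x_r=1.\tag{1}
$$

(a) All $2^N$ truth patterns occur in (1). For large $n$ this contradicts Fact 6.1(ii).

(b) We use Theorem 8.14 of Anthony and Bartlett (1999). It implies that if a predicate with $h$ real parameters is computed by $S'$ arithmetic operations, comparisons and exponentials, of which at most $q'\ge1$ are exponentials, then its VC dimension is $O(hq'(hq'+S'))$. Take $\mathbf y$ as the parameter vector, $S'=O(m+S)$ and $q'=4q$. By (1), the VC dimension is at least $N$.

(c) A rounded coordinate is determined by comparing the exact coordinate with fewer than $2^p$ thresholds. Denominators are positive, so for fixed $r$ each comparison is the sign of an affine function of $\mathbf y$. Over all $r$, queries and coordinates there are $F\le4mN2^p$ such functions, and by (1) their signs determine $x$. Any $F$ affine functions on $\mathbb R^h$ have at most $\sum_{e\le h}2^e\binom Fe\le(2F+1)^h$ sign vectors. Hence

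$$
N\le8m\log_2(8mN2^p+1).
$$

This proves the claim for $m\le n$, and for $m>n$ it is immediate. ∎

## 7 Discussion

For fixed-size networks and at least two bracket types, the second layer of Yao et al. (2021) is necessary from depth six on, whatever the positional encoding or precision. Below that depth, a parity bit is worth exactly two levels of nesting and exact arithmetic is worth exactly one. In particular, a recognition lower bound can misjudge the number of layers that a language model needs.

Our results concern worst-case expressivity, and the weights of our constructions depend on the length bound. We have not studied whether training finds these solutions, or how one layer performs on randomly sampled strings. Table 1 suggests an experiment: compare one-layer models with and without $(-1)^j$ on long strings of depths three and four.

## A Decoder Details for Section 5.2

With $g$ the margin, put

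$$
\operatorname{step}(z)=1-\operatorname{ReLU}\big(1-\operatorname{ReLU}(2z/g)\big).
$$

This function takes values in $[0,1]$. It equals 0 for $z\le0$ and 1 for $z\ge g/2$. Applied to the forms $(d-\ell+\frac12)/(i+1)$, it gives $\mathbb 1[d\ge\ell]$ exactly, even with errors up to $g/2$. Differences give $I_\ell=\mathbb 1[d=\ell]$ for $0\le\ell\le D$.

Let $\mathbf F_\ell$ be the vector of linear forms used at depth $\ell$. Compute, coordinate by coordinate,

$$
\hat{\mathbf t}=2\sum_{\ell=1}^D\operatorname{ReLU}\big(\operatorname{step}(\mathbf F_\ell)+I_\ell-1\big)-1 .
$$

Only the term $\ell=d$ can be nonzero. So $\hat{\mathbf t}\in\{\pm1\}^\kappa$, and it is the code of the top of the stack when $d>0$.

Let $\Lambda=\ln(2k+2)$. The logits are

- $-\Lambda I_D$ for each opening bracket;
- $-\Lambda(\kappa-\langle\mathbf t,\hat{\mathbf t}\rangle+I_0)$ for the closing bracket with code $\mathbf t$;
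- $-\Lambda(1-I_0)$ for $\omega$.

Legal tokens have logit 0 and illegal tokens have logit at most $-\Lambda$. At least one token is legal. Hence legal tokens have probability at least $1/(2k+1)$, and illegal tokens have probability at most $1/(2k+2)$. Every token of a member passes. The first illegal token of a non-member follows a valid prefix, so it fails. ∎

## B Depth Three with the Scalar Encoding

We prove Theorem 4.2(a). Fix an integer $\nu\ge2$ such that the accuracy satisfies $2^{-p}\ge n^{-(\nu-1)}$ for all large $n$.

We record moments in the ring $R=\mathbb Q[X]/(X-1)^{\nu+1}$. Here $X$ is invertible, and $X^j=\sum_{e\le\nu}\binom je(X-1)^e$ for every integer $j$. So for any real polynomial $f$ of degree at most $\nu$, the sum $\sum_{j\in J}f(j)$ over a finite set $J\subset\mathbb Z$ is a linear function of $\sum_{j\in J}X^j\in R$.

Put $Y=X^{-6}$ and $\eta=Y-1$. Since $\eta$ equals $-6(X-1)$ plus higher powers of $X-1$, the elements $1,\eta,\dots,\eta^\nu$ form a basis of $R$, and $\eta^{\nu+1}=0$.

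Call an element of $R$ *cheap* if, for every $r_0$, it can be written as a finite sum $\sum_{r\ge r_0}c_rY^r$ with all $c_r\in\{-1,0,1\}$. Representations can always be chosen with disjoint supports, so the cheap elements form an additive group.

**Lemma B.1.** Every element of $R$ has a cheap positive integer multiple.

*Proof.* It suffices to treat each $\eta^e$, and we use downward induction on $e$. Choose a positive integer $L$ such that $L\eta^{e'}$ is cheap for all $e'>e$. For $e=\nu$ we may take $L=1$.

Prouhet's product $P=\prod_{s=0}^{e-1}(Y^{2^s}-1)$ has coefficients $\pm1$ as a polynomial in $Y$. It also equals $a\eta^e$ plus an integer combination of higher powers of $\eta$, where $a$ is a positive integer.

Let $r$ be a positive multiple of $L\,\nu!$. For $1\le s\le\nu$, the integer $\binom rs=\frac rs\binom{r-1}{s-1}$ is divisible by $L$. Hence $(Y^r-1)P$ is an integer combination of the elements $L\eta^{e'}$ with $e'>e$, and so it is cheap.

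Now write $P=Y^rP-(Y^r-1)P$, and represent the second term using exponents beyond those of the first. Since $r$ can be arbitrarily large, $P$ is cheap. Subtracting the higher powers of $\eta$ from $LP$ shows that $La\eta^e$ is cheap. ∎

A *window* is a word $vz$ of the following form. The word $v$ consists of copies of `()(())` in which some matched pairs have been made square, and $z$ is `[(` or `([`. Number its positions by offsets, so that $z$ occupies offsets 0 and 1. Define

$$
\mu(vz)=\Big(\sum_{j\text{ opens a square}}X^j,\ \sum_{j\text{ closes a square}}X^j\Big)\in R^2 .
$$

Changing $z$ from `[(` to `([` adds $\Delta=(X-1,0)$ to $\mu$.

**Lemma B.2.** There is an integer $M\ge2$ such that for every $T$ there are words $v_0,\dots,v_T$ of this form and of equal length, with $\mu(v_tz)=\mu(v_0z)+tM\Delta$ for both choices of $z$.

*Proof.* The $r$-th copy from the right starts at offset $-6r$. Making its first pair square adds $Y^r\mathbf g_1$ to $\mu$, where $\mathbf g_1=(1,X)$. Making the outer pair of its `(())` square adds $Y^r\mathbf g_2$, where $\mathbf g_2=(X^2,X^5)$. We have

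$$
X^4\mathbf g_1-\mathbf g_2=X^2(X+1)\Delta,
$$

and $X^2(X+1)$ is invertible in $R$. So $\Delta=A_1\mathbf g_1+A_2\mathbf g_2$ for some $A_1,A_2\in R$. By Lemma B.1, choose $M\ge2$ such that $MA_1$ and $MA_2$ are cheap.

Take $T$ representations $MA_1=\sum_{r\ge1}c^{(s)}_rY^r$, for $s=1,\dots,T$, with disjoint supports. In $v_t$, make the first pair of copy $r$ square exactly when $c_r^{(s)}=1$ for some $s\le t$, or $c_r^{(s)}=-1$ for some $s>t$. Treat the outer pairs in the same way using $MA_2$, and use enough copies to contain all the supports. Passing from $v_{t-1}$ to $v_t$ then adds $MA_1\mathbf g_1+MA_2\mathbf g_2=M\Delta$. ∎

*Proof of Theorem 4.2(a).* Suppose that such a family exists. Consider giving its decoder, at three final queries, head outputs whose coordinates are ratios of affine functions of a real variable $\lambda$. By Fact 6.1(i), the set of $\lambda$ for which all three predictions pass has at most $B$ components. The constant $B$ depends neither on $n$ nor on the coefficients of the affine functions.

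Apply Lemma B.2 with $T=B$, and let $\ell$ be the length of the resulting windows. We keep these windows fixed and let $n$ grow.

**The tests.** Let $u$ be the concatenation of

1. a *guard* `()[]`;
2. $\lfloor n/5\rfloor$ copies of `()`;
3. a window $v_tz$;
4. $\lfloor n/5\rfloor$ copies of `()`;
5. a second guard `()[]`.

Then $\gamma u$ is a valid prefix whose depth never exceeds 3, and its stack is $z$. With $y=$ `)]` we obtain a test, which has at most $n$ tokens when $n$ is large. It is a member exactly when $z$ is `[(`.

By Lemma B.2, the windows have moments $\mu=\mu_0+\lambda\Delta$ for a common $\mu_0$. The members have $\lambda=tM$ and the non-members have $\lambda=tM+1$, for $0\le t\le B$.

**Approximating the heads.** Fix a head and a final query. A token $\tau$ at offset $j$ has weight $b_\tau e^{\alpha j}$, for some $b_\tau>0$ and $\alpha\in\mathbb R$. Its value is affine in $j$.

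Let $Z$ be the total weight outside the window, which is the same for all the tests. Each of the four brackets occurs in both guards, at offsets at most $-n/3$ and at least $n/3$ respectively. Hence

$$
Z\ge b_\tau e^{|\alpha|n/3}\qquad\text{for each of the four brackets }\tau .
$$

Inside the window, replace $e^{\alpha j}$ by its Taylor polynomial of degree $\nu-1$. Values lie in $[-1,1]$, so for $n\ge12\ell$ each coordinate of the sums changes by at most

$$
\ell\,(|\alpha|\ell)^\nu e^{|\alpha|\ell}\max_\tau b_\tau\ \le\ Z\,\ell^{\nu+1}|\alpha|^\nu e^{-|\alpha|n/4}\ =\ Z\cdot O(n^{-\nu}).
$$

The last bound is uniform in $\alpha$. The true denominator is at least $Z$ and the true outputs lie in $[-1,1]$, so the head outputs change by $O(n^{-\nu})$. For large $n$ this is less than $2^{-p}$. The decoder must therefore decide every test correctly from the modified outputs.

**The contradiction.** After the replacement, the contribution of each window token is a polynomial of degree at most $\nu$ in its offset. All windows have the same opening and closing positions, so the moments of the round brackets are affine functions of $\mu$. The modified sums are thus affine in $\mu$, and hence in $\lambda$. The modified outputs are ratios of affine functions of $\lambda$.

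The set of $\lambda$ for which all final predictions pass contains $0,M,\dots,BM$ and omits $1,M+1,\dots,BM+1$. Since $M\ge2$, it has at least $B+1$ components. This contradicts the choice of $B$. ∎
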